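# Three Redundant Links Make Many-to-Many QoS Partition Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the many-to-many QoS partition problem each link offers several delays at different costs, and we seek the cheapest choice that keeps every two nodes within a delay bound $D$. For trees, Lorenz, Orda and Raz gave a pseudo-polynomial algorithm and two fully polynomial approximation schemes, one for delay and one for cost. They left failure-resilient topologies open. We determine how far these three results extend when a fixed number $k$ of redundant links is added to the tree and each pair of nodes uses its fastest route.**

**The pseudo-polynomial algorithm and the delay scheme extend to $k\le 2$. Unless P = NP, they extend no further: the problem is strongly NP-hard on a ring with two crossing chords ($k=3$), even with at most two service levels per link. Under the same assumption, a single ring already admits no fully polynomial cost scheme. The one-to-many problem, in contrast, keeps all three types of solution for every fixed $k$.**

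**For every fixed $k\ge3$ we solve the problem on $n$ links in time $(nD)^{O(D^{1-1/(3k-2)})}$, and we show that time $2^{o(D^{1-1/(k-1)})}n^{O(1)}$ would contradict the Exponential Time Hypothesis.**

## I. Introduction

Suppose that five offices, connected in a ring, hold a conference that tolerates a delay of 120 msec. As in the example of [1], each link sells guarantees of 20, 40 and 50 msec for \$3, \$2 and \$1. If the session is confined to a tree, then four links in series must share the 120 msec, and the best price is \$10. If it may use the whole ring, then any two offices are at most two hops apart, and five \$1 guarantees suffice. The link that was installed against failures has halved the price. We ask whether such savings can be found efficiently in networks that are almost trees.

Lorenz, Orda and Raz [1] solved this many-to-many partition problem on trees. They gave an exact $O(nD^2)$ algorithm, a Fully Polynomial Approximation Scheme (FPAS) that relaxes the delay, and another that relaxes the cost. They named meshes and failure-resilient topologies as the next step. They also described the many-to-many problem as inherently harder than the one-to-many problem of [2]–[4], although on trees the two admit the same types of solution.

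Related problems have been studied as network design and link upgrading. On general graphs, bounded-diameter design is NP-hard [5] and hard to approximate [6], but these reductions use an unbounded number of cycles. Minimum-cost link upgrading is NP-hard already on a path [7], but by [1] this hardness is only weak. If the solution is required to be a tree, approximation schemes exist in all networks of bounded treewidth [8]. We know of no earlier work that decides whether the algorithms of [1] survive a constant number of extra links.

In this paper we decide this for every such number. The table summarizes the results, where each "no" assumes P ≠ NP.

| Redundant links allowed | Pseudo-polynomial solution | Delay FPAS | Cost FPAS |
|---|---|---|---|
| $0$ | yes [1] | yes [1] | yes [1] |
| $1$ or $2$ | yes (Theorem 2) | yes (Theorem 3) | no (Theorem 4) |
| any fixed $k\ge3$ | no (Theorem 1) | no (Theorem 3) | no (Theorem 4) |

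Our main result is the hardness for three links, which holds although the network has treewidth three. The difficulty comes from nodes that lie opposite each other on a long cycle, since both routes between them may be too slow. Each chord of a ring couples the ring to a reflection of itself in this way. Two reflections compose to a translation, and a path that is coupled to its own translate behaves like a two-dimensional grid. Each further chord adds a dimension. Conversely, we show that $k$ redundant links never do worse than a grid of dimension $O(k)$.

Section II defines the problems. Section III proves the main lower bound, and Section IV gives the exact algorithms. Section V treats both types of approximation, and Section VI lists what remains open.

## II. Preliminaries

### A. Terminology

The network is a connected undirected graph $G(V,E)$ with $n$ links and no self-loops. Its *redundancy* is $k=n-|V|+1$, the number of links outside a spanning tree. A *chord* of a ring is a path of new links that joins two of its nodes.

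Each link offers a finite list of *service levels*. A level consists of a delay and a cost, both non-negative integers. A *partition* selects one level on each link, and its cost is the sum of the selected costs. The option of not reserving a link can be modeled by a free level with delay greater than $D$.

Given a partition, $dist(u,v)$ is the least delay of a route between $u$ and $v$. The partition is *$D$-wide* if $dist(u,v)\le D$ for all $u,v\in V$. It is *$D$-deep* from a root $u$ if $dist(u,v)\le D$ for all $v\in V$. On trees these are the notions of [1]. An *$\epsilon$-delay optimal* partition is $(1+\epsilon)D$-wide and costs no more than the best $D$-wide partition. An *$\epsilon$-cost optimal* partition is $D$-wide and costs at most $1+\epsilon$ times as much.

Constants in asymptotic notation may depend on $k$. We use the Exponential Time Hypothesis (ETH) only through the following consequence [9]: 3-colorability of graphs with $\mu$ edges cannot be decided in time $2^{o(\mu)}$.

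### B. Problems Definition

*Problem WPQ (many-to-many):* Given $G$, the service levels and $D$, find a $D$-wide partition of minimum cost.

*Problem DPQ (one-to-many):* Given also a root, find a $D$-deep partition of minimum cost.

**Note** For fixed $k$, Problem DPQ reduces to the tree case. The fastest routes from the root can be chosen to form a spanning tree, and there are at most $n^k$ spanning trees. We solve the problem on each of them and give the remaining links their cheapest levels. Hence the pseudo-polynomial algorithm and the cost FPAS of [2] carry over, and the rounding of Section V-A gives a delay FPAS. The lower bounds below therefore separate the two problems.

## III. Hardness of Problem WPQ

Fix $m\ge2$. We construct hard instances on a ring with $m$ chords, which has redundancy $k=m+1$.

### A. Foundations

We reduce from a constraint problem on an $m$-dimensional grid whose points are numbered consecutively. Let $\Sigma=\{0,\dots,8\}$.

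*Problem GRID:* We are given integers $w\ge2$ and $N\ge w^{m-1}$, and a relation $C_{i,j}\subseteq\Sigma^2$ for all $1\le j\le m$ and $1\le i\le N-w^{j-1}$. Decide whether there are $x_1,\dots,x_N\in\Sigma$ with $(x_i,x_{i+w^{j-1}})\in C_{i,j}$ for all such $i,j$.

Lower bounds for grid problems of this type are known [10], [11]. We include a proof of the form we need.

*Lemma 1:* 3-colorability of a graph with $\mu$ edges reduces in polynomial time to Problem GRID with $N=O(\mu^{m/(m-1)})$.

*Proof:* Let $w=\lceil(2\mu)^{1/(m-1)}\rceil$ and $K=w^{m-1}$. Base-$w$ digits identify $\{0,\dots,K-1\}$ with the $(m-1)$-dimensional grid of side $w$. Grid neighbors differ by one of $1,w,\dots,w^{m-2}$.

Create a token for each end of each edge, and add dummies to obtain $K$ tokens. Choose an initial arrangement in which the tokens of each vertex are consecutive, and a final arrangement in which the two tokens of each edge are consecutive.

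A *round* swaps the tokens on disjoint pairs of neighbors. Let $rt(\cdot)$ be the number of rounds needed to realize an arbitrary permutation on a graph. A path with $w$ vertices has $rt\le w$, and Cartesian products satisfy $rt(G_1\times G_2)\le2rt(G_1)+rt(G_2)$ [12]. Hence $2mw$ rounds, some possibly empty, lead from the initial arrangement to the final one. The construction in [12] finds them in polynomial time.

For each point $p$ and each round $0\le\tau<2mw$, let $x_{1+p+\tau K}$ encode two colors, those at $p$ before and after the round. We impose the following conditions.

- Swapped points exchange their colors, and the other points keep theirs.
- The color at $p$ after a round equals its color before the next round.
- Before the first round, consecutive tokens of the same vertex have equal colors.
- After the last round, the two tokens of each edge have different colors.

These conditions are satisfiable exactly when the graph is 3-colorable. Each concerns either two variables whose indices differ by some $w^{j-1}$, or a single variable, in which case it can be absorbed in a relation $C_{i,1}$. Finally, $N=2mw^m$. ■

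### B. The construction

We allow half-integer delays, and double all delays and $D$ at the end. Given an instance of Problem GRID, set

$$Q=72,\qquad B=Q(N+1),\qquad H=6Q(2m+4),\qquad \alpha_j=(2w^{j-1}-1)H/2,$$

$$Z=2B+2\alpha_m+1,\qquad r_{\max}=4Z+(2N+3)H,\qquad D=4r_{\max}.$$

**Layout** We describe the network by *nominal* positions. The ring has circumference $2D+2$, and positions are measured clockwise. For $1\le j\le m$ it has a node $a_j$ at $-\alpha_j$ and a node $a_j^*$ at $D+1-\alpha_j$. Chord $j$ joins these two nodes and has nominal length $D$.

Every other node lies on one of $m+4$ *strands*, where it is located by a *radius* $r\le r_{\max}$.

| Strand | Type | Location of radius $r$ |
|---|---|---|
| $R$ | near | ring position $r$ |
| $L$ | near | ring position $-r$ |
| $R^*$ | far | ring position $D+1+r$ |
| $L^*$ | far | ring position $D+1-r$ |
| $V_j$ | far | on chord $j$, at distance $r+\alpha_j-\frac12$ from $a_j^*$ |

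Radius $r$ of $R$ *faces* radius $r$ of $R^*$ and of each $V_j$. Radius $r$ of $L$ faces radius $r$ of $L^*$ and radius $r-2\alpha_j$ of $V_j$. Thus there are $2m+2$ facing pairs of strands.

On each strand, *block* $\beta$ consists of the radii in $[4Z+\beta H,\,4Z+(\beta+1)H)$. It is divided into $2m+4$ *slots* of length $6Q$. The first two slots are reserved for springs, and each of the others is reserved for one facing pair. Since $2\alpha_j$ is a multiple of $H$, a slot faces only slots with the same number. In particular, block $\beta$ of $V_j$ faces block $\beta+2w^{j-1}-1$ of $L$.

**Springs** A *spring* in a slot that starts at radius $s$ is a path of $2Q$ links between nodes at the radii $s$ and $s+3Q$. Each of its links offers delay 2 for free, or delay 1 for a price. The price is $m$ on the ring and 1 on a chord. The *stretch* of a spring is its delay minus $3Q$, and it can be any integer in $[-Q,Q]$.

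For $1\le i\le N+1$ we place a spring in block $2i$ of each of $R,L,V_1,\dots,V_m$. The near strands use the first slot and the chords use the second. The strands $R^*$ and $L^*$ have no springs.

The *displacement* of a node that is not inside a spring is the total stretch of the springs at smaller radii on its strand. Let $E_R,E_L,E_1,\dots,E_m\in[-B,B]$ be the total stretches of the strands.

**Tests** A *test* on a facing pair is given by a set $F$ of integers. It consists of a node on the near strand, called the *probe*, and nodes on the far strand, called *teeth*. If the probe faces radius $r$, then for each $o\in F$ there is a tooth at radius $r+o$. We call $o$ the *offset* of that tooth.

Every facing pair has one *long test*, with $F=\{-B,\dots,B\}\setminus\{0\}$. The long tests of $R$ share a probe at radius $2Z$, and those of $L$ share a probe at radius $3Z$. They precede all springs.

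A *short test allowing* a set $A$ has $F=\{-2Q,\dots,2Q\}\setminus A$. It lies in the slot of its pair, with the probe $2Q$ after the start of the slot. For all $1\le i\le N$ and $1\le j\le m$ we add the following short tests, omitting (T5) when $i+w^{j-1}>N$.

| | Pair | Near block | Far block | Allowed set |
|---|---|---|---|---|
| (T1) | $R,R^*$ | $2i$ | $2i$ | $\Sigma$ |
| (T2) | $L,L^*$ | $2i$ | $2i$ | $\{9y: y\in\Sigma\}$ |
| (T3) | $R,V_j$ | $2i$ | $2i$ | $\{0\}$ |
| (T4) | $L,V_1$ | $2i+1$ | $2i$ | $\{9x-x: x\in\Sigma\}$ |
| (T5) | $L,V_j$ | $2(i+w^{j-1})$ | $2i+1$ | $\{9y-x:(x,y)\in C_{i,j}\}$ |

Outside the springs, consecutive nodes of the ring or of a chord are joined by a link with a single free level. Its delay is the nominal distance between the two nodes. This completes the network, and both $n$ and $D$ are $O(N)$.

A spring with stretch $t$ has $Q-t$ fast links. Every partition therefore has cost

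$$3mB-m(E_R+E_L)-\sum_{j=1}^m E_j. \tag{1}$$

### C. Correctness

Lemma 2 describes the effect of a test under an arbitrary partition.

*Lemma 2:* Let $p$ be a probe with displacement $\delta$, and let $p'$ be one of its teeth, with offset $o$ and displacement $\eta$. Let $E$ be the total stretch of the strand of $p$. Let $E'=E_j$ if $p'\in V_j$, and otherwise let $E'$ be the total stretch of the other near strand. Then

$$dist(p,p')>D\iff -E\le o+\eta-\delta\le E'.$$

*Proof:* Call the short arcs from $a_m$ to $a_1$ and from $a_m^*$ to $a_1^*$ the near and far *hubs*. They are joined by $m+2$ *spokes*, namely the chords and the two remaining arcs of the ring. Each spoke has delay at least $D-\alpha_m-B$.

The nodes $p$ and $p'$ lie on different spokes. The nominal distance from $p$ to either end of its spoke is at least $Z$, so the actual distance is at least $Z-B>\alpha_m+B$. Hence a simple route from $p$ to $p'$ that contains a whole spoke has delay greater than $D$.

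There are exactly two other simple routes, one through each hub. Put $z=o+\eta-\delta$.

Suppose that $p'\in V_j$ and that $p$ faces radius $r$ of $V_j$. Whether $p$ is on $R$ or on $L$, it lies on an arc of delay $D+1+E$ from $a_j$ to $a_j^*$, at distance $r+\alpha_j+\delta$ from $a_j$. The tooth lies on a chord of delay $D+E'$, at distance $r+o+\alpha_j-\frac12+\eta$ from $a_j^*$. The two routes thus have delays

$$D+\tfrac12+z+E\qquad\text{and}\qquad D+\tfrac12-z+E'.$$

If $p'$ is on the ring, then $\eta=0$. The route through the far hub contains the springs beyond $p$, and has delay $D+1+z+E$. The route through the near hub contains the springs before $p$ and all springs of the other near strand, and has delay $D+1-z+E'$.

Since $z,E,E'$ are integers, in either case both delays exceed $D$ exactly when $z+E\ge0$ and $E'-z\ge0$. ■

*Lemma 3:* If there is a $D$-wide partition of cost at most $3mB$, then the GRID instance is satisfiable.

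*Proof:* In a long test $\delta=\eta=0$. By Lemma 2, no nonzero integer $o$ satisfies $-E\le o\le E'$. Hence $E+E'\le0$, with equality only if $E=E'=0$. This applies to each of the sums $E_R+E_L$, $E_R+E_j$ and $E_L+E_j$. On the other hand, (1) gives

$$0\le m(E_R+E_L)+\sum_jE_j=\frac m2(E_R+E_L)+\frac12\sum_j\big[(E_R+E_j)+(E_L+E_j)\big].$$

So all total stretches are zero. Lemma 2 now states that every test has $\delta-\eta\notin F$. For a short test this means that $\delta-\eta$ is in the allowed set, provided that $|\delta-\eta|\le2Q$.

Let $x_i$, $x_i'$ and $\eta_{j,i}$ be the displacements between springs $i$ and $i+1$ on $R$, $L$ and $V_j$, and let them be 0 for $i=0$. We claim that $x_i\in\Sigma$, that $x_i'=9y_i$ for some $y_i\in\Sigma$, and that $\eta_{j,i}=x_i$.

Assume this for $i-1$. A spring changes the displacement by at most $Q$, so $|x_i|,|x'_i|\le2Q$. Tests (T1) and (T2) give the first two statements. Then $|x_i-\eta_{j,i}|\le Q+8$, and (T3) gives the third.

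The differences examined by (T4) and (T5) are $9y_i-x_i$ and $9y_{i+w^{j-1}}-x_i$. They lie in $[-8,72]$, so they are in the allowed sets. The map $(x,y)\mapsto9y-x$ is injective on $\Sigma^2$. Therefore (T4) gives $y_i=x_i$, and (T5) gives $(x_i,x_{i+w^{j-1}})\in C_{i,j}$. ■

*Lemma 4:* If the GRID instance is satisfiable, then there is a $D$-wide partition of cost $3mB$.

*Proof:* Take a solution and put $x_0=x_{N+1}=0$. Give spring $i$ the stretch $x_i-x_{i-1}$ on $R$ and on each $V_j$, and the stretch $9(x_i-x_{i-1})$ on $L$. All total stretches are zero, so the cost is $3mB$ and the nodes $a_j,a_j^*$ keep their nominal positions. Every strand node moves to an integer *actual* radius. All displacements are in $[0,Q]$, so every node of a spring or of a short test stays in its slot.

Count the nodes $a_j$ as near and the nodes $a_j^*$ as far. All near nodes are within $r_{\max}$ of ring position 0. All far nodes are within $r_{\max}+2\alpha_m\le D/2$ of ring position $D+1$. It remains to consider a near node $p$ and a far node $p'$.

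If $p'$ is on the ring, then $p$ and $p'$ occupy integer positions on a cycle of delay $2D+2$. If $p'\in V_j$, then chord $j$ and the half of the ring that contains $p$ form a cycle of delay $2D+1$, on which all distances are multiples of $\frac12$. In both cases $dist(p,p')\le D$ unless the two nodes are exactly opposite on the cycle. By the layout, this happens only for the pairs $a_j,a_j^*$, whose chord has delay $D$, and for strand nodes whose actual radii face each other.

We show that no strand nodes face each other. Since $Z>2B+2\alpha_m$, the two long tests on a chord occupy disjoint intervals, and no node of a long test faces a block. The nodes of long tests do not move, and their probes face no tooth because $0\notin F$.

Within the blocks, facing nodes lie in slots with the same number. The first slot holds only near nodes and the second only far nodes. In any other slot, facing nodes must be a probe and a tooth of the same short test, with $o=\delta-\eta$. But by our choice of stretches, $\delta-\eta$ is in the allowed set of every short test. ■

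Theorem 1 collects these results.

*Theorem 1:* For every fixed $k\ge3$, Problem WPQ is strongly NP-hard on a ring with $k-1$ chords, even if all degrees are at most three and each link has at most two service levels. For $k=3$ the network is a subdivision of $K_4$. Under ETH, these instances cannot be solved in time

$$2^{o\left(D^{1-1/(k-1)}\right)}\,n^{O(1)},$$

even when $n=O(D)$.

*Proof:* Apply Lemmas 1, 3 and 4 with $m=k-1$. All numbers in the instance are $O(N)$, we have $n=O(N)$ and $D=\Theta(N)$, and $D^{1-1/m}=O(\mu)$. For $m=2$ the cyclic order is $a_2,a_1,a_2^*,a_1^*$, so the two chords cross. ■

## IV. Solution to Problem WPQ

We now show that Theorem 1 needs all three redundant links, and that its exponent has the right form. Throughout this section $k\ge1$ is fixed, and we write the running times for $D\ge1$.

### A. Foundations

Delays greater than $D$ are interchangeable. We therefore let each link take a delay $d_l\in\{0,\dots,D+1\}$. For $d\le D$, let $c_l(d)$ be the least cost of a level with delay at most $d$, or $\infty$ if there is none. Let $c_l(D+1)$ be the least cost of any level. This does not change the optimum.

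Deleting leaves repeatedly leaves the *core* of $G$. Each core node $z$ is the root of a possibly trivial tree of deleted nodes. Let $\mathcal T_z(h)$ be the least cost of a $D$-wide, $h$-deep partition of this tree, and let it be $\infty$ for $h<0$. Procedure FIND-COST-TAB of [1] computes all these tables in $O(nD^2)$ time. It remains to minimize $\sum c_l(d_l)+\sum\mathcal T_z(h_z)$ over the core, with $0\le h_z\le D$, subject to

$$h_z+dist(z,z')+h_{z'}\le D\quad\text{for all core nodes } z\ne z'. \tag{2}$$

The *branch nodes* are the nodes of degree at least three in the core. If the core is a ring, we designate one of its nodes as a branch node. The branch nodes cut the core into $b\le\max\{1,3k-3\}$ paths, which we call *chains*. Chain $e$ runs from $s_e$ to $t_e$, where possibly $s_e=t_e$, and we denote its total delay by $\ell_e$.

Under (2) we have $\ell_e\le3D+1$. Otherwise, since no link has delay above $D+1$, some node would lie at a position in $[D+1,2D+1]$ along the chain. That node would be more than $D$ away from both ends.

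Fix the values $\ell_e$. A *site* is a pair $(e,x)$ with an integer $0\le x\le\ell_e$. It is an *end site* if $x\in\{0,\ell_e\}$, and an *interior site* otherwise. Let $\rho$ be the distance between sites when each chain is viewed as a segment of length $\ell_e$. Choosing the delays in the core amounts to placing the nodes of each chain, in order, on its sites. Let $\pi(z)$ be the site of $z$, where each branch node is represented by one fixed end site. Then $dist(z,z')=\rho(\pi(z),\pi(z'))$, and $\rho$ does not depend on the placement.

A pair of sites, not necessarily distinct, is *critical* if one of them is an end site, or if moving either of them one step along its chain cannot increase their distance. Lemma 5 shows that only critical pairs need to be checked. It is motivated by the tight span of a metric [13]: the function $D/2-f$ takes the place of the distance from the center that [1] uses on trees.

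*Lemma 5:* Let $z^*$ be a core node. Condition (2) holds if there is a function $f$ from the sites to the integers in $[-b(3D+1),D]$ such that

(a) $|f(p)-f(p')|\le1$ for consecutive sites $p,p'$ of a chain;

(b) $h_z\le f(\pi(z))$ for all $z\ne z^*$;

(c) $f(p)+\rho(p,\pi(z^*))+h_{z^*}\le D$ for all sites $p$;

(d) $f(p)+\rho(p,p')+f(p')\le D$ for all critical pairs $p,p'$.

Conversely, if (2) holds and $z^*$ maximizes $h_z$, then such a function exists.

*Proof:* If a pair is not critical, some step increases $\rho$ by one. By (a), this step does not decrease the left side of (d). Repeating such steps leads to a critical pair, so (d) holds for all pairs. Together with (b) and (c), this gives (2).

For the converse, let $f(p)=\max_{z\ne z^*}\{h_z-\rho(p,\pi(z))\}$. Properties (a) and (b) are immediate, and (c) follows from (2) and the triangle inequality. If $z$ and $z'$ attain the maxima for $p$ and $p'$, then the left side of (d) is at most $h_z+dist(z,z')+h_{z'}$. For $z\ne z'$ this is at most $D$ by (2). For $z=z'$ it equals $2h_z\le h_z+h_{z^*}\le D$. ■

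Next we locate the critical pairs. Let $\Delta_e=\rho(s_e,t_e)\le\ell_e$.

*Lemma 6:* Let $p=(e,x)$ and $p'=(g,y)$ be distinct interior sites that form a critical pair. Put $X=2x-\ell_e$ and $Y=2y-\ell_g$.

(i) If $e=g$ and $x<y$, then $|Y-X-\ell_e-\Delta_e|\le1$.

(ii) If $e\ne g$, then $|X+\rho(s_e,p')-\rho(t_e,p')|\le1$. Moreover, the ends of $e$ can be named $u,\bar u$ and those of $g$ can be named $v,\bar v$ so that, for suitable signs,

$$|\pm X\pm Y+\rho(u,v)-\rho(\bar u,\bar v)|\le1.$$

*Proof:* (i) With $\gamma=y-x$, the distance is $\min\{\gamma,\ell_e+\Delta_e-\gamma\}$. It does not increase when $\gamma$ changes by one in either direction. Hence $|2\gamma-\ell_e-\Delta_e|\le1$.

(ii) A route leaves $e$ at $u=s_e$ (write $\sigma=1$) or at $u=t_e$ (write $\sigma=-1$). It enters $g$ at an end $v$, which defines $\tau=\pm1$ in the same way. Thus $\rho(p,p')$ is the least of the four values

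$$\tfrac12(\ell_e+\sigma X)+\rho(u,v)+\tfrac12(\ell_g+\tau Y).$$

Call $(\sigma,\tau)$ *active* if its value is at most $\rho(p,p')+1$. Increasing $x$ by one adds $\sigma$ to each value and does not increase the minimum. So some active pair has $\sigma=-1$. Likewise, $\sigma=1$ and both values of $\tau$ occur among the active pairs.

Comparing the best values for $\sigma=1$ and $\sigma=-1$ gives the first inequality. A subset of $\{\pm1\}^2$ that is constant in neither coordinate contains two opposite pairs. Subtracting their values gives the second inequality. ■

Call two interior sites *coupled* if they are consecutive on a chain or form a critical pair.

*Lemma 7:* In time polynomial in $D$, the interior sites can be ordered so that coupled sites are at most $W$ places apart, where $W=O(1)$ for $k\le2$, and $W=O(D^{1-1/(3k-2)})$ for $k\ge3$.

*Proof:* We give the sites integer labels, using each label $O(1)$ times, and sort by label. It then suffices to bound the difference between the labels of coupled sites.

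*Case $k\le2$.* Label $(e,x)$ by $\min\{|X|,\ \ell_e+\Delta_e-|X|\}$. A label occurs at most four times on a chain, and the labels of consecutive sites differ by at most 2.

Interior sites have $|X|\le\ell_e-2$. In case (i) of Lemma 6 this forces $X<0<Y$. So $|X|+|Y|$ is within 1 of $\ell_e+\Delta_e$, and the labels differ by at most 1.

Case (ii) arises only for $k=2$. The core then consists of three chains with the same two ends, or of two closed chains that share a node or are joined by a third chain. A joining chain $e$ cannot occur in (ii), because $|\rho(s_e,p')-\rho(t_e,p')|=\ell_e$ would give $|X|\ge\ell_e-1$. For any other two chains we have $\rho(u,v)=\rho(\bar u,\bar v)$, so $\big||X|-|Y|\big|\le1$. The first inequality of (ii) gives $|X|\le\Delta_e+1$, so the label of $p$ lies in $[|X|-2,|X|]$. The same holds for $p'$ and $Y$. Hence the labels differ by at most 3.

*Case $k\ge3$.* We use Dirichlet's pigeonhole argument. Take a prime $P$ with $6D+2<P\le12D+4$, and let $\|t\|$ be the distance from $t$ to the nearest multiple of $P$. Put $q=\lceil P^{1/(b+1)}\rceil-1$, and divide $[0,P)^{b+1}$ into $q^{b+1}<P$ equal cubes. Two of the $P$ vectors $(a,a\ell_1,\dots,a\ell_b)\bmod P$ lie in the same cube. Their difference gives an integer $0<a<P$ with

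$$\|a\|,\ \|a\ell_1\|,\ \dots,\ \|a\ell_b\|\ \le\ P/q\ \le\ 2P^{1-1/(b+1)}.$$

Label $(e,x)$ by $\|2ax\|$. The labels on a chain are distinct, because $P$ is an odd prime greater than $2\ell_e$. The labels of consecutive sites differ by at most $2P/q$.

A distance between branch nodes is a sum of lengths of distinct chains. By Lemma 6, for a critical pair one of $2x+2y$ and $2x-2y$ is therefore a signed sum of at most $2b+3$ terms from $\{1,\ell_1,\dots,\ell_b\}$. Thus the labels differ by at most $(2b+3)P/q$. The claim follows from $b+1\le3k-2$. ■

### B. The algorithm

We enumerate the lengths $\ell_e$, the node $z^*$, its site and $h_{z^*}$. For each choice we find the cheapest placement and function $f$ that satisfy (a)–(d). The tables $\mathcal T_z$ are non-increasing, so we may set $h_z=f(\pi(z))$ for all $z\ne z^*$.

The *state* of a site $(e,x)$ consists of $f(e,x)$, the index $i$ of the last node of the chain that is placed at or before $x$, and the position $x'$ of that node. The states along a chain describe a placement exactly when the following hold.

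- At the first site, $x'=0$.
- At each later site, either $(i,x')$ is unchanged, or $i$ increases and $x'=x$.
- At the last site, $i$ is the last node of the chain and $x'=\ell_e$.

The states of a site and of its predecessor, if any, determine which nodes are placed at the site and the delays of the links that enter them. We charge there the costs of these links, and the cost $\mathcal T_z(h_z)$ of each node $z$ for which this site is $\pi(z)$. We charge $\infty$ for violating one of the rules above, the chosen site of $z^*$, or (a), (c) or (d). The objective is now a sum of terms, each of which depends on one site, on two consecutive sites, or on a critical pair.

We also enumerate the states of the at most $2b$ end sites. Every remaining term then involves interior sites that are at most $W$ places apart in the order of Lemma 7. We scan the sites in this order. For each assignment of states to the last $W$ sites, we keep the least total of the terms completed so far. By Lemma 5, every solution of finite cost is feasible, and some enumerated choice yields an optimal one.

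**Complexity** There are $(nD)^{O(1)}$ enumerated choices and $(nD)^{O(1)}$ states per site. Each scan takes $(nD)^{O(W)}$ time. This establishes Theorem 2.

*Theorem 2:* For $k\le2$, Problem WPQ can be solved in $(nD)^{O(1)}$ time. For every fixed $k\ge3$, it can be solved in

$$(nD)^{O\left(D^{1-1/(3k-2)}\right)}$$

time. Both bounds count arithmetic operations and exclude reading the input.

**Note** On instances with $n=O(D)$, Theorems 1 and 2 show that under ETH the complexity for $k\ge3$ is $\exp\big(D^{1-\Theta(1/k)}\big)$, with absolute constants in the $\Theta$.

## V. Approximate Solution

### A. Delay Approximation

The threshold for a delay FPAS is the same as for a pseudo-polynomial solution. The positive part uses scaling and rounding, as in [1].

*Theorem 3:* For $k\le2$, an $\epsilon$-delay optimal solution to Problem WPQ can be found in time polynomial in the input size and $1/\epsilon$. For every fixed $k\ge3$ this is impossible unless P = NP, and under ETH it is impossible even in time $2^{o((1/\epsilon)^{1-1/(k-1)})}n^{O(1)}$.

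*Proof:* Let $S=\epsilon D/n$. Replace the delay $d$ of each level by $\lfloor d/S\rfloor$, replace $D$ by $\lfloor n/\epsilon\rfloor$, and apply Theorem 2. Every $D$-wide partition remains feasible, so the cost found is at most the original optimum. A simple route that meets the scaled bound has true delay at most $S(n/\epsilon+n)=(1+\epsilon)D$.

For $k\ge3$, take $\epsilon=1/(2D)$. Delays are integers, so a $(1+\epsilon)D$-wide partition is $D$-wide, and Theorem 1 applies. ■

### B. Cost Approximation

The cost FPAS is lost with the first redundant link. We reduce from the following problem: given integers $a_1,\dots,a_N$ and $r\ge1$, decide whether exactly $r$ of them sum to zero. It is NP-hard, and it is W[1]-hard with parameter $r$ [14]. (A target $T$ is made zero by replacing $a_i$ with $ra_i-T$.) The use of complementary sizes $M\pm a_i$ comes from hardness proofs for two-dimensional knapsack; see [15]. Here the two sizes belong to different links, and the ring must force us to buy them together.

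Let $Z=2\sum|a_i|$ and $M=4Z+1$. Take a ring with $n=4N+1$ nodes, and read all indices modulo $n$. Let $A_j$ be the clockwise arc of $2N$ links from node $2Nj$ to node $2N(j+1)$. The arcs $A_j$ and $A_{j+1}$ share no link and miss exactly one, which we call $e_j$. Since $\gcd(2N,n)=1$, the $e_j$ are all the links, and the $A_j$ are all the arcs of $2N$ links.

Define the *demands* $b_0=b_{4N}=rM$ and $b_{4i-1}=b_{4i}=rM-Z$ for $1\le i<N$. All other demands are zero. Set

$$U=2(r+1)M,\qquad \Lambda=(2N+1)U+1,\qquad D=2N\Lambda-\sum_jb_j.$$

Link $e_j$ offers the delay $\Lambda-b_j-b_{j+1}$ for free. For $1\le i\le N$, the two links of *item* $i$ each offer an upgrade of cost 1. The upgrade reduces the delay of $e_{4i-4}$ by $M+a_i$, and that of $e_{4i-3}$ by $M-a_i$.

*Lemma 8:* A partition is $D$-wide if and only if, for every $j$, the delay $\sigma_j$ saved by upgrades on $A_j$ is at least $b_j$.

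*Proof:* Without upgrades, the delays of $A_j$ and $A_{j+1}$ add up to the circumference minus the delay of $e_j$, which is $2D+b_j+b_{j+1}$. Since $n$ is odd, these equations have a unique solution. So $A_j$ has delay $D+b_j$ without upgrades, and $D+b_j-\sigma_j$ in general.

Any two nodes lie on a common arc $A_j$, so the condition is sufficient. The other route between the ends of $A_j$ has delay at least $(2N+1)(\Lambda-U)=2N\Lambda+1>D$, so it is also necessary. ■

*Lemma 9:* There is a $D$-wide partition of cost at most $2r$ if and only if some $r$ of the $a_i$ sum to zero.

*Proof:* Let $s_j$ be the delay saved on $e_j$, let $S=\sum s_j$, and put $y_j=\sigma_j-S/2$. Then $y_j+y_{j+1}=-s_j$. Therefore

$$y_{4i}=-y_{4i-1}=y_{4i-4}+s_{4i-4}-s_{4i-3}\quad(1\le i\le N),\qquad y_{4N}=-y_0. \tag{3}$$

By Lemma 8, the partition is $D$-wide exactly when

$$|y_0|\le S/2-rM\qquad\text{and}\qquad|y_{4i}|\le S/2-rM+Z\quad(1\le i<N). \tag{4}$$

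Given $r$ items that sum to zero, upgrade both links of each. Then $S=2rM$, and (3) gives $y_{4N}=y_0=0$ and $|y_{4i}|\le Z$. Hence (4) holds.

Conversely, suppose that (4) holds with at most $2r$ upgrades. Then $2rM\le S\le2rM+Z$, so $|y_{4i}|\le3Z/2$ for all $0\le i\le N$. If exactly one link of item $i$ were upgraded, then (3) would give $|y_{4i}-y_{4i-4}|\ge M-Z/2>3Z$, a contradiction.

Thus the upgrades form a set $I$ of at most $r$ whole items, and $S=2|I|M$. It follows that $|I|=r$ and $y_0=y_{4N}=0$. By (3), $2\sum_{i\in I}a_i=y_{4N}-y_0=0$. ■

Costs are integers, so for $\epsilon=1/(4r)$ an $\epsilon$-cost optimal partition decides whether the optimum is at most $2r$. This proves Theorem 4.

*Theorem 4:* On rings with at most two service levels per link and costs in $\{0,1\}$, Problem WPQ has no cost FPAS unless P = NP. Unless W[1] = FPT, no algorithm finds an $\epsilon$-cost optimal partition of such rings in time $g(\epsilon)$ times a polynomial in the input size, for any computable $g$.

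## VI. Discussion

We have determined, assuming P ≠ NP, how many redundant links each of the three general algorithms of [1] can tolerate. The cost scheme tolerates none. The exact pseudo-polynomial algorithm and the delay scheme tolerate two. Problem DPQ tolerates any fixed number, so on these topologies the many-to-many problem is harder in a formal sense.

The lower bounds depend on letting each pair use its fastest route. If the session must use a single spanning tree, then for fixed $k$ one can run the algorithms of [1] on every such tree. As the opening example shows, this restriction can double the price.

Several questions remain. The exponents $1-1/(k-1)$ and $1-1/(3k-2)$ do not coincide. Theorem 4 leaves room for a cost approximation in time $n^{g(\epsilon)}$. Our hard networks contain a subdivision of $K_4$, and we do not know whether series-parallel networks of every fixed redundancy admit a pseudo-polynomial solution. Finally, our reductions use discrete service levels. They do not settle the complexity on meshes of the homogeneous costs $A^l/d^\theta+C^l$, for which [1] gives a linear-time solution on trees.
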